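\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\J}{\mathscr{J}}
\newcommand{\LS}{\mathscr{L}_{SM}}
\newcommand{\US}{\mathscr{U}_{SM}}
\newcommand{\Vl}{\underline{\mathscr{V}}}
\newcommand{\Vu}{\overline{\mathscr{V}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title[The price of stationarity in risk-sensitive games]
{The price of stationarity in zero-sum games with risk-sensitive average cost criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
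We determine how much can be lost by playing stationary strategies in discrete-time zero-sum games with risk-sensitive average cost, countable state space, compact action sets and continuous data. The risk parameter is one, and the cost $c\geq0$ is charged on the actions actually played. If $c$ is bounded, the maximizer has for each $\varepsilon>0$ a stationary strategy that loses at most $\ln 2+\varepsilon$, with no recurrence assumption. For irreducible games with $c\leq M$ and a Lyapunov drift of rate $\gamma$, the worst-case loss is exactly
$\min\{\ln 2,(\sqrt M-\sqrt\gamma)_+^2\}$.
In particular, the stationary saddle point theorem of Ghosh, Golui, Pal and Pradhan, stated for $M<\gamma$, extends to no $M>\gamma$. For irreducible games with a norm-like drift rate, the loss is zero if the cost exceeds that rate by at most a constant. It can be arbitrarily large if the excess is allowed to diverge, however slowly.
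\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper concerns discrete-time zero-sum games on a countable state space, in which player 1 minimizes and player 2 maximizes the risk-sensitive ergodic cost. Ghosh, Golui, Pal and Pradhan \cite{GGPP} obtain a saddle point in stationary strategies for irreducible games under a Lyapunov condition whose drift rate dominates the cost. For bounded costs they require a constant rate $\gamma>\|c\|_\infty$. For unbounded costs they require a norm-like rate $\ell$ such that $\ell-c$ is also norm-like. We keep their other hypotheses, drop the domination, and compute how far from optimal the stationary strategies can then be.

Stationary saddle points were obtained earlier for bounded costs, in \cite{BG} under uniform ergodicity and in \cite{BR} on Borel spaces for small risk parameters. Finite irreducible games need no restriction on the size of the cost \cite{CH}, \cite{CGGZ}. With a single minimizing controller, a stationary optimal policy exists without a smallness condition when the model is communicating and satisfies the simultaneous Doeblin condition \cite{C}. The Lyapunov conditions of \cite{GGPP} are those of the control problem in \cite{BP}; see \cite{BB} for a survey. In countable games with a reachability objective, the maximizer need not have a stationary strategy that is nearly optimal from all initial states \cite{NR}, \cite{KMST}, although with finite action sets one bit of memory suffices \cite{KMST}. The use of a clock in deterministic games on infinite graphs is studied in \cite{Bose}. We know of no earlier sharp bound on the loss from stationarity under the risk-sensitive average criterion.

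We show that for $0\le c\le M$ and drift rate $\gamma$ the worst-case loss is
\begin{equation}\label{Delta}
\Delta(M,\gamma):=\min\Big\{\ln 2,\ \big(\sqrt M-\sqrt\gamma\big)_+^2\Big\}.
\end{equation}
Thus the loss appears as soon as $M>\gamma$ and grows quadratically at first, but it stops growing at $\ln2$. The bound $\ln 2$ holds for every game with bounded cost, whether or not it is stable or irreducible. In the games that give the lower bound, the maximizer has two actions. By alternating between them on a fixed schedule, without observing the play, he guarantees nearly $\Delta(M,\gamma)$ more than with any randomized stationary strategy. For unbounded costs and a norm-like rate $\ell$, we show that the loss vanishes if $\ell-c$ is merely bounded below, and that no bound survives otherwise.

As in \cite{BP} and \cite{GGPP} we exhaust the state space by finite sets, but we use obstacle problems in place of eigenvalue problems. Building one strategy from a sequence of finite pieces is an idea of Ornstein \cite{O}, used for games in \cite{KMST}. The additional point here is that, on the exponential scale, only two pieces compete at any state, and this produces the constant $\ln 2$. Our main example is related to the Big Match on $\mathbb N$ of \cite{NR}, \cite{KMST}, with the difference that the loss must be exponential in time and must persist under irreducibility.

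Section 2 sets up the model and Section 3 contains two auxiliary results. Section 4 states the main theorem and proves the upper bounds. The examples that give the lower bounds are in Section 5, and Section 6 lists some remaining questions.

\section{The game model}

The state space $S$ is countable. At state $i$ the players have nonempty compact metric action sets $U(i)$ and $V(i)$. The transition probability $P(j|i,u,v)$ and the cost $c(i,u,v)\geq0$ are continuous in $(u,v)$ for all $i,j\in S$. These conditions are in force throughout.

At time $t$ both players know the states $X_0,\dots,X_t$ and all earlier actions, and they independently choose $u_t\in U(X_t)$ and $v_t\in V(X_t)$. Let $\Pi^k_{ad}$ be the set of randomized history-dependent strategies of player $k$, and $\Pi^k_{SM}$ the subset of randomized stationary Markov strategies. We write $\pi$ for strategies of player 1, $\sigma$ for those of player 2, and $E_i^{\pi,\sigma}$ for the expectation when $X_0=i$. The space $\mathcal P(A)$ of probability measures on $A$ carries the weak topology.

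\medskip\noindent\textbf{Ergodic cost criterion:}
Put $C_T=\sum_{t=0}^{T-1}c(X_t,u_t,v_t)$ and
\begin{equation}\label{crit}
\J^{\pi,\sigma}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{\pi,\sigma}\big[e^{C_T}\big]\in[0,\infty].
\end{equation}
We compare three pairs of lower and upper values:
\begin{align*}
\mathscr L&=\sup_{\sigma\in\Pi^2_{ad}}\inf_{\pi\in\Pi^1_{ad}}\J^{\pi,\sigma},&
\mathscr U&=\inf_{\pi\in\Pi^1_{ad}}\sup_{\sigma\in\Pi^2_{ad}}\J^{\pi,\sigma},\\
\LS&=\sup_{\sigma\in\Pi^2_{SM}}\inf_{\pi\in\Pi^1_{ad}}\J^{\pi,\sigma},&
\US&=\inf_{\pi\in\Pi^1_{SM}}\sup_{\sigma\in\Pi^2_{ad}}\J^{\pi,\sigma},\\
\Vl&=\sup_{\sigma\in\Pi^2_{SM}}\inf_{\pi\in\Pi^1_{SM}}\J^{\pi,\sigma},&
\Vu&=\inf_{\pi\in\Pi^1_{SM}}\sup_{\sigma\in\Pi^2_{SM}}\J^{\pi,\sigma}.
\end{align*}
The second pair describes what stationary strategies guarantee against an unrestricted opponent. The third belongs to the game in which both players must be stationary. Clearly
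\begin{equation}\label{order}
\LS\le\mathscr L\le\mathscr U\le\US,\qquad \LS\le\Vl\le\Vu\le\US .
\end{equation}
If the unrestricted game has a stationary saddle point, all six functions coincide.

\begin{remark}\label{conv}
In \eqref{crit} the cost is charged on the actions played, as in \cite{BR}, \cite{CGGZ}. In \cite{GGPP} the cost in the exponent is first averaged over the current mixed actions. The two conventions agree when $c$ depends only on the state, as it does in both of our examples. Hence Theorem \ref{main}, restricted to such costs, holds under either convention. We claim no upper bound for action-dependent costs under the averaged convention.
\end{remark}

The next two assumptions are used only where they are mentioned. A function on $S$ is \emph{norm-like} if its sublevel sets are finite.

\begin{assumption}\label{A1}
The chain is irreducible under each pair in $\Pi^1_{SM}\times\Pi^2_{SM}$. There are real functions $\W\geq1$ and $\ell\geq0$ on $S$, a finite set $\K$ and a constant $\tilde C>0$ such that
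\begin{equation}\label{drift}
\sum_{j\in S}\W(j)P(j|i,u,v)\le \tilde C I_{\K}(i)+e^{-\ell(i)}\W(i)\quad\text{for all }i,u,v.
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}
The left side of \eqref{drift} is continuous in $(u,v)$. There is a state $0$ with $P(j|0,u,v)>0$ for all $j\ne0$ and all $u,v$.
\end{assumption}

Write $\bar c(i)=\max_{u,v}c(i,u,v)$. The hypotheses of \cite[Theorem 4.1]{GGPP} are these two assumptions together with one of the following: $\ell\equiv\gamma>\|c\|_\infty$, or both $\ell$ and $\ell-\bar c$ are norm-like. For arbitrary $M,\gamma>0$, let $\mathscr G(M,\gamma)$ be the class of games with $c\le M$ that satisfy Assumptions \ref{A1} and \ref{A2} with $\ell\equiv\gamma$. Our upper bounds do not use Assumption \ref{A2}.

\medskip\noindent\textbf{Notations:}
For $\mu\in\mathcal P(U(i))$, $\nu\in\mathcal P(V(i))$ and $f:S\to[0,\infty]$, set
\begin{gather*}
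Q(j|i,\mu,\nu)=\iint e^{c(i,u,v)}P(j|i,u,v)\,\mu(du)\nu(dv),\\
Qf(i,\mu,\nu)=\sum_{j\in S}f(j)Q(j|i,\mu,\nu),\qquad
\T f(i)=\inf_\mu\sup_\nu Qf(i,\mu,\nu),
\end{gather*}
with $0\cdot\infty=0$. The $\ell^1(S)$ norm is $\|\cdot\|_1$. For $\lambda\in\mathbb R$ put
\[
Y^\lambda_t=e^{C_t-\lambda t},\qquad
\Sigma^{\pi,\sigma}_\lambda(i)=\sum_{t\geq0}E_i^{\pi,\sigma}[Y_t^\lambda].
\]

\begin{lemma}\label{cont}
Fix $i\in S$. If $\nu_m\to\nu$ in $\mathcal P(V(i))$, then
\[
\sup_\mu\|Q(\cdot|i,\mu,\nu_m)-Q(\cdot|i,\mu,\nu)\|_1\to0 .
\]
For bounded $f\geq0$, the function $Qf(i,\cdot,\cdot)$ is continuous and has a saddle point.
\end{lemma}
\begin{proof}
The series $\sum_jQ(j|i,u,v)=e^{c(i,u,v)}$ converges uniformly in $(u,v)$ by Dini's theorem. For each $j$, the functions $Q(j|i,u,\cdot)$, $u\in U(i)$, form a compact subset of $C(V(i))$, and weak convergence is uniform on such a set. This gives the first assertion. The uniform convergence also makes $Qf(i,\cdot,\cdot)$ continuous. It is affine in each variable on a product of compact convex sets, so the minimax theorem \cite{Fan} applies.
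\end{proof}

\begin{lemma}\label{verif}
\begin{enumerate}
\item[(i)] If $\Sigma_\lambda^{\pi,\sigma}(i)<\infty$, then $\J^{\pi,\sigma}(i)\le\lambda$. If $\Sigma_\lambda^{\pi,\sigma}(i)=\infty$, then $\J^{\pi,\sigma}(i)\geq\lambda$.
\item[(ii)] Let $f:S\to(0,\infty]$ have a positive infimum, and let $\pi\in\Pi^1_{SM}$ satisfy $Qf(j,\pi(j),\nu)\le e^\lambda f(j)$ for all $j,\nu$. Then $\US(i)\le\lambda$ whenever $f(i)<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the root test. (Since $c\geq0$, if one term of the series is infinite then so are all later terms.) In (ii), successive conditioning gives $E_i^{\pi,\sigma}[Y_t^\lambda f(X_t)]\le f(i)$ for every $\sigma\in\Pi^2_{ad}$, so $E_i^{\pi,\sigma}[Y_t^\lambda]$ is bounded in $t$.
\end{proof}

\section{Dirichlet obstacle problems}

Fix finite sets $\mathscr D_1\subset\mathscr D_2\subset\cdots$ with union $S$. Given $\lambda\in\mathbb R$ and an obstacle $h:S\to[0,1]$, define
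\begin{equation}\label{obst}
f_0=0,\qquad f_m=I_{\mathscr D_m}\max\{h,\ e^{-\lambda}\T f_{m-1}\},\quad m\geq1 .
\end{equation}

\begin{lemma}\label{obstacle}
The functions $f_m$ increase to a function $f:S\to[0,\infty]$ with $f\geq h$, and the following hold.
\begin{enumerate}
\item[(i)] For each $m$ there is $\sigma_m\in\Pi^2_{SM}$ such that $Qf_m(j,\mu,\sigma_m(j))\geq e^\lambda f_m(j)$ for all $\mu$, whenever $f_m(j)>h(j)$ or $f_m(j)=0$.
\item[(ii)] There is $\pi\in\Pi^1_{SM}$ such that $Qf(j,\pi(j),\nu)\le e^\lambda f(j)$ for all $j$ and $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence increases because $\T$ preserves order, and $f\geq h$ is clear. Let $(\pi_m(j),\sigma_m(j))$ be a saddle point of $Qf_m(j,\cdot,\cdot)$. If $f_m(j)>h(j)$, then $e^\lambda f_m(j)=\T f_{m-1}(j)\le\T f_m(j)$. This proves (i), the case $f_m(j)=0$ being trivial.

For (ii), let $\pi(j)$ be a limit point of $\{\pi_m(j)\}$. If $l\le m$ and $j\in\mathscr D_{m+1}$, then
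\[
Qf_l(j,\pi_m(j),\nu)\le\T f_m(j)\le e^\lambda f_{m+1}(j)\le e^\lambda f(j).
\]
Let $m\to\infty$ along the subsequence, and then let $l\to\infty$ using monotone convergence.
\end{proof}

We shall need to replace the selectors $\sigma_m$ by their limit. This is delicate, because $f_m$ may be very large on a set that is reached with very small probability. The next lemma shows that raising $f_m$ to a power slightly above one removes the difficulty. For a measure $\xi$ on $S$ we write $\xi(g)=\sum_jg(j)\xi(j)$.

\begin{lemma}\label{power}
Let $M\geq0$, $0<\delta<\frac12$, $\lambda\geq-\delta$ and $w>0$, and put
\begin{equation}\label{beta}
\beta=\frac{1-\delta}{2}\,(1-2\delta)^{1+\delta}e^{-\delta(M+\delta)} .
\end{equation}
There is $\eta=\eta(\delta,\lambda,w)>0$ with the following property. Suppose that finite measures $\xi,\xi',\bar\xi$ on $S$ satisfy
\[
\xi'(S)\le e^M,\qquad \|\xi-\xi'\|_1\le\eta,\qquad
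\bar\xi\geq\tfrac{1-\delta}2\,\xi',\qquad \bar\xi\geq w\,\xi .
\]
Then every bounded $g\geq0$ with $\xi(g)\geq e^\lambda$ satisfies $\bar\xi(g^{1+\delta})\geq\beta e^\lambda$.
\end{lemma}
\begin{proof}
Define $L$ by $w\delta L^\delta=1$, and let $\eta=\delta e^\lambda/L$. If $\xi(gI_{\{g>L\}})\geq\delta e^\lambda$, then
$\bar\xi(g^{1+\delta})\geq wL^\delta\delta e^\lambda=e^\lambda\geq\beta e^\lambda$. Otherwise
\[
\xi'(g)\geq\xi(gI_{\{g\le L\}})-L\eta\geq(1-2\delta)e^\lambda .
\]
H\"older's inequality gives $\xi'(g^{1+\delta})\geq e^{-\delta M}\xi'(g)^{1+\delta}$. The conclusion follows from $\bar\xi\geq\frac{1-\delta}2\xi'$ and $\delta\lambda\geq-\delta^2$.
\end{proof}

\section{Sharp bounds for stationary strategies}

The main result is the following.

\begin{thm}\label{main}
Consider the criterion \eqref{crit}.
\begin{enumerate}
\item[(i)] If $c$ is bounded, then $\US-\LS\le\ln2$. The constant cannot be reduced.
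\item[(ii)] Let $M,\gamma>0$. The supremum of each of the three differences
\[
\mathscr L(i)-\LS(i),\qquad \Vu(i)-\Vl(i),\qquad \US(i)-\LS(i),
\]
over all games in $\mathscr G(M,\gamma)$ and all states $i$, equals the number $\Delta(M,\gamma)$ in \eqref{Delta}. The suprema do not change if we require that $c$ depend only on the state, that $|U(j)|\le3$ and that $|V(j)|\le2$ for all $j$.
\item[(iii)] If Assumption \ref{A1} holds, $\ell$ is norm-like and $\ell-\bar c$ is bounded below, then $\LS=\US$.
\item[(iv)] Let $0<b<a$, and let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity at infinity. There is a game satisfying Assumptions \ref{A1} and \ref{A2}, with $\ell$ norm-like and with a cost $c\le\ell+\omega(\ell)$ depending only on the state, for which $\LS\le b$ and $\mathscr L\geq a$.
\end{enumerate}
\end{thm}

The upper bounds come from the next two theorems. The first provides a single strategy that works from all initial states.

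\begin{thm}\label{log2}
Suppose that $c$ is bounded. For every $\varepsilon>0$ there is $\bar\sigma\in\Pi^2_{SM}$ such that
\[
\J^{\pi,\bar\sigma}(i)\geq\US(i)-\ln2-\varepsilon\qquad\text{for all }i\in S,\ \pi\in\Pi^1_{ad}.
\]
\end{thm}
\begin{proof}
Let $M=\|c\|_\infty$. The number $\beta$ in \eqref{beta} tends to $\frac12$ as $\delta\downarrow0$. Fix $\delta\in(0,\frac12)$ with $\delta-\ln\beta\le\ln2+\varepsilon$.

\emph{Step 1: levels.} For $\lambda\in\Lambda:=\{-\delta,0,\delta,2\delta,\dots\}$, let $f_m^\lambda$, $f^\lambda$ and $\sigma_m^\lambda$ be given by Lemma \ref{obstacle} with $h\equiv1$. By Lemmas \ref{obstacle}(ii) and \ref{verif}(ii), $f^\lambda(j)<\infty$ implies $\US(j)\le\lambda$. In particular $f^{-\delta}\equiv\infty$. Also $f^\lambda\equiv1$ when $\lambda\geq M$. Hence
\[
\lambda(j):=\max\{\lambda\in\Lambda:f^\lambda(j)=\infty\}
\]
is well defined, takes finitely many values, and satisfies
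\begin{equation}\label{level}
\US(j)\le\lambda(j)+\delta .
\end{equation}
By diagonalization there is an infinite set $\mathcal N\subset\mathbb N$ along which $\sigma_m^\lambda(j)$ converges to some $\sigma_\infty^\lambda(j)$, for all $j\in S$ and $\lambda\in\Lambda$.

\emph{Step 2: the strategy.} Let $i_1,i_2,\dots$ be a sequence containing every state infinitely often. Put $\lambda_n=\lambda(i_n)$, and let $\eta_n=\eta(\delta,\lambda_n,\delta2^{-n})$ be as in Lemma \ref{power}. We choose $m_1<m_2<\cdots$ in $\mathcal N$ inductively, and write
\[
\phi_n=f^{\lambda_n}_{m_n},\qquad\hat\sigma_n=\sigma^{\lambda_n}_{m_n},\qquad F_n=\mathscr D_{m_n},\qquad F_0=\emptyset .
\]
Given $F_{n-1}$, the number
\[
B_n=\max\big(\{1\}\cup\{f^{\lambda_n}(j):j\in F_{n-1},\ \lambda(j)<\lambda_n\}\big)
\]
is finite. Since $f^{\lambda_n}(i_n)=\infty$, and by Lemma \ref{cont}, we can take $m_n$ so large that
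\begin{gather}
\phi_n(i_n)\geq nB_n,\label{big}\\
\sup_\mu\big\|Q(\cdot|j,\mu,\hat\sigma_n(j))-Q(\cdot|j,\mu,\sigma_\infty^{\lambda_n}(j))\big\|_1\le\eta_n\quad\text{for }j\in F_{n-1}.\label{close}
\end{gather}
Let $n(j)=\min\{n:j\in F_n\}$ and define
\begin{equation}\label{mix}
\bar\sigma(j)=\frac{1-\delta}2\,\sigma_\infty^{\lambda(j)}(j)+\frac{1-\delta}2\,\hat\sigma_{n(j)}(j)+\delta\sum_{n\geq1}2^{-n}\hat\sigma_n(j).
\end{equation}

\emph{Step 3: a one-step inequality.} We claim that for every $n$ and $\mu$,
\begin{equation}\label{step}
Q\phi_n^{1+\delta}(j,\mu,\bar\sigma(j))\geq\beta e^{\lambda_n}\phi_n(j)^{1+\delta}
\quad\text{if }\phi_n(j)>B_n\text{ and }\lambda(j)\le\lambda_n .
\end{equation}
Such a state $j$ lies in $F_n$. Put
\[
g=\phi_n/\phi_n(j),\qquad \xi=Q(\cdot|j,\mu,\hat\sigma_n(j)),\qquad \bar\xi=Q(\cdot|j,\mu,\bar\sigma(j)).
\]
Since $\phi_n(j)>1$, Lemma \ref{obstacle}(i) gives $\xi(g)\geq e^{\lambda_n}$. The last term of \eqref{mix} gives $\bar\xi\geq\delta2^{-n}\xi$.

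If $j\notin F_{n-1}$, then $n(j)=n$, and we take $\xi'=\xi$. If $j\in F_{n-1}$, then $f^{\lambda_n}(j)\geq\phi_n(j)>B_n$ rules out $\lambda(j)<\lambda_n$. So $\lambda(j)=\lambda_n$, and we take $\xi'=Q(\cdot|j,\mu,\sigma_\infty^{\lambda_n}(j))$. In both cases $\bar\xi\geq\frac{1-\delta}2\xi'$ and $\|\xi-\xi'\|_1\le\eta_n$, by \eqref{mix} and \eqref{close}. Lemma \ref{power} now gives \eqref{step}.

\emph{Step 4: verification.} Put $r(i)=\lambda(i)+\ln\beta$. We show by downward induction on $\lambda(i)$ that
\begin{equation}\label{div}
\Sigma_{r(i)}^{\pi,\bar\sigma}(i)=\infty\qquad\text{for all }\pi\in\Pi^1_{ad}.
\end{equation}
Assume \eqref{div} at all states $j$ with $\lambda(j)>\lambda(i)$, which is vacuous at the top level. Suppose that $\Sigma:=\Sigma_{r(i)}^{\pi,\bar\sigma}(i)<\infty$ for some $\pi$, and write $Y_t=Y_t^{r(i)}$ and $E=E_i^{\pi,\bar\sigma}$.

After any history, the continuation of $\pi$ is admissible and that of $\bar\sigma$ is $\bar\sigma$. If the history ends at a state $j$ with $\lambda(j)>\lambda(i)$, then $r(j)>r(i)$, and the conditional expectation of $\sum_tY_t$ is infinite by the induction hypothesis. Therefore $\lambda(X_t)\le\lambda(i)$ for all $t$, almost surely.

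Take any $n$ with $i_n=i$, and let $\tau=\inf\{t\geq0:\phi_n(X_t)\le B_n\}$. By \eqref{step}, the process $Y_{t\wedge\tau}\phi_n(X_{t\wedge\tau})^{1+\delta}$ is a submartingale. Hence
\[
\phi_n(i)^{1+\delta}\le B_n^{1+\delta}E[Y_\tau;\tau\le t]+\|\phi_n\|_\infty^{1+\delta}E[Y_t].
\]
The first expectation is at most $\Sigma$, and the second tends to $0$ as $t\to\infty$. By \eqref{big} we obtain $\Sigma\geq n^{1+\delta}$ for infinitely many $n$, a contradiction.

This proves \eqref{div}. By Lemma \ref{verif}(i) and \eqref{level},
$\J^{\pi,\bar\sigma}(i)\geq r(i)\geq\US(i)-\delta+\ln\beta$.
\end{proof}

The second bound uses the drift condition.

\begin{thm}\label{lyap}
Suppose that Assumption \ref{A1} holds. Let $\gamma>0$ and $d\in\mathbb R$ be such that $\ell\geq\gamma$ and $\bar c\le\ell+d$ outside a finite set. Then, for every $i\in S$ and every real $\rho>\LS(i)$,
\[
\US(i)\le\max\Big\{\rho,\ \frac{\rho(\gamma+d)}{\gamma+\rho}\Big\}.
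\]
\end{thm}
\begin{proof}
Enlarge $\K$ so that it is nonempty and contains the exceptional set. Note that $\rho>0$. Apply Lemma \ref{obstacle} with $\lambda=\rho$ and $h=I_{\{i\}}$.

Suppose that $f_m(i)>1$ for some $m$. Then the inequality in Lemma \ref{obstacle}(i) holds at every state. It follows that $f_m(i)\le\|f_m\|_\infty E_i^{\pi,\sigma_m}[Y_t^\rho]$ for all $t$ and all $\pi\in\Pi^1_{ad}$. This gives $\LS(i)\geq\rho$, a contradiction. Thus $f(i)=1$.

Let $\pi$ be as in Lemma \ref{obstacle}(ii), and fix any $\sigma\in\Pi^2_{SM}$. Since $c\geq0$, we have $E_j^{\pi,\sigma}[f(X_t)]\le e^{\rho t}f(j)$ for all $j,t$. By irreducibility and $f(i)=1$, it follows that $0<f<\infty$ on $S$.

Let $\tau=\inf\{t\geq0:X_t\in\K\}$ and $\kappa=\min_\K f>0$. By \eqref{drift}, $e^{\gamma(t\wedge\tau)}\W(X_{t\wedge\tau})$ is a supermartingale, so $E_j^{\pi,\sigma}[e^{\gamma\tau}]\le\W(j)$. Stopping the nonnegative supermartingale $e^{-\rho t}f(X_t)$ at $\tau$ and using Jensen's inequality, we get
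\[
f(j)\geq\kappa E_j^{\pi,\sigma}[e^{-\rho\tau}]\geq\kappa\,\W(j)^{-\rho/\gamma}.
\]
Put $s=\gamma/(\gamma+\rho)$ and $\Phi=f^s\W^{1-s}$. The last inequality says that $\Phi\geq\kappa^s$.

For $j\notin\K$ we have $Q\W(j,\pi(j),\nu)\le e^d\W(j)$, so H\"older's inequality gives
\[
Q\Phi(j,\pi(j),\nu)\le e^{\rho'}\Phi(j),\qquad\text{where }\ \rho'=s\rho+(1-s)d=\frac{\rho(\gamma+d)}{\gamma+\rho}.
\]
For $j\in\K$, H\"older's inequality and \eqref{drift} bound $Q\Phi(j,\pi(j),\nu)$ by a constant $A$ independent of $j$ and $\nu$. Let $\lambda>\max\{\rho,\rho'\}$ and
\[
\Psi=\Phi+\frac{A}{e^\lambda-e^\rho}\,f .
\]
Then $\kappa^s\le\Psi<\infty$ and $Q\Psi(j,\pi(j),\nu)\le e^\lambda\Psi(j)$ for all $j,\nu$. Lemma \ref{verif}(ii) gives $\US(i)\le\lambda$.
\end{proof}

We now combine these bounds with the examples of Section 5, which do not depend on the present section.

\begin{proof}[Proof of Theorem \ref{main}]
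The inequality in (i) follows from Theorem \ref{log2}. Its sharpness follows from (ii).

For a game in $\mathscr G(M,\gamma)$, apply Theorem \ref{lyap} with $d=M-\gamma$. If $M\le\gamma$, then $\rho M/(\gamma+\rho)\le\rho$. In all cases
\[
\frac{\rho M}{\gamma+\rho}-\rho=M+\gamma-\Big(\gamma+\rho+\frac{M\gamma}{\gamma+\rho}\Big)\le\big(\sqrt M-\sqrt\gamma\big)^2 .
\]
Letting $\rho\downarrow\LS(i)$ and using Theorem \ref{log2}, we obtain $\US-\LS\le\Delta(M,\gamma)$. By \eqref{order}, all three differences in (ii) lie in $[0,\Delta(M,\gamma)]$. This settles the case $M\le\gamma$. For $M>\gamma$, the matching lower bounds follow from Proposition \ref{P1} on letting $b\downarrow a-\Delta(M,\gamma)$.

In (iii), Theorem \ref{lyap} applies with a fixed $d$ and every $\gamma>0$. Let $\gamma\to\infty$ and then $\rho\downarrow\LS(i)$; if $\LS(i)=\infty$ there is nothing to prove. Part (iv) is Proposition \ref{P2}.
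\end{proof}

\begin{remark}
For a risk parameter $\theta>0$ and the criterion $\limsup_T(\theta T)^{-1}\ln E[e^{\theta C_T}]$, the constants in (i) and (ii) become $\theta^{-1}\ln2$ and $\theta^{-1}\Delta(\theta M,\gamma)$.
\end{remark}

\section{Examples}

Both examples have a state $0$ at which the cost is zero and neither player has a choice. In each example we specify a number $b>0$, a function $\W\geq1$ and a positive function $H$ on $S\setminus\{0\}$. We then set $P(j|0)=\alpha_j$, where $\alpha$ is any probability vector with positive entries such that
\begin{equation}\label{alpha}
\sum_{j\ne0}\alpha_j\big(H(j)+\W(j)\big)<e^b-1 .
\end{equation}
In particular, \eqref{drift} holds at $0$ for a suitable $\tilde C$, provided $0\in\K$.

It will be clear from the transitions that $0$ is reached with positive probability from every state, under all strategies. Hence the chain is irreducible under every stationary pair. Moreover, the chain can wait at $0$ and then jump to any state. So for all $i,j,\pi,\sigma$ there is $\kappa<\infty$ with
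\begin{equation}\label{restart}
P_i^{\pi,\sigma}(X_t=j)\geq e^{-\kappa t}\qquad\text{for all large }t .
\end{equation}

Let $\tau=\inf\{t\geq0:X_t=0\}$. For a stationary pair $(\pi,\sigma)$ and $j\neq0$, put
\[
R(j)=E_j^{\pi,\sigma}[Y_\tau^b;\tau<\infty],\qquad G(j)=E_j^{\pi,\sigma}\Big[\sum_{t<\tau}Y_t^b\Big].
\]
These quantities do not depend on $\alpha$. They are sums over paths of products of one-step \emph{weights}, where the weight of a step from $j$ is its probability times $e^{c(j)-b}$.

\begin{lemma}\label{renewal}
If $R\le H$ and $G/H$ is bounded, then $\J^{\pi,\sigma}(i)\le b$ for all $i\in S$.
\end{lemma}
\begin{proof}
By \eqref{alpha},
\[
r:=e^{-b}\Big(\alpha_0+\sum_{j\neq0}\alpha_jR(j)\Big)<1,\qquad g:=1+e^{-b}\sum_{j\neq0}\alpha_jG(j)<\infty .
\]
Splitting paths at their visits to $0$ gives $\Sigma_b^{\pi,\sigma}(0)=g/(1-r)$. For $j\ne0$ it gives $\Sigma_b^{\pi,\sigma}(j)=G(j)+R(j)\Sigma_b^{\pi,\sigma}(0)$. Now apply Lemma \ref{verif}(i).
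\end{proof}

\begin{example}[Bounded cost]\label{E1}
Let $M>\gamma>0$, and put
\[
a=M-\sqrt{M\gamma},\qquad q=e^{a-M}<e^{-\gamma},\qquad N_n=\big\lceil n^2\sqrt{M/\gamma}\,\big\rceil>n^2 .
\]
Fix $b$ with $a-\Delta(M,\gamma)<b<a$. Since $a-(\sqrt M-\sqrt\gamma)^2=a\sqrt{\gamma/M}$, we have $b>0$ and
\begin{equation}\label{par}
e^{a-b}<2,\qquad bN_n\geq an^2,\qquad e^{\gamma N_n}\le e^\gamma q^{-n^2}.
\end{equation}
Let $\Theta=(1-e^{a-b}/2)^{-1}$, and fix an integer $k\geq1$ with $4\Theta q^k\le1$.

Besides $0$, the states are the \emph{rungs} $x_n$, $n\geq1$, and for each $n$ a \emph{corridor} $y_{n,s}$, $0\le s<N_n$. The cost is $M$ at every rung and at $y_{n,s}$ for $s<n^2$. It is zero elsewhere. In a corridor the players have no choice, and the chain moves deterministically:
\[
y_{n,0}\to y_{n,1}\to\cdots\to y_{n,N_n-1}\to0 .
\]
At $x_n$, player 1 chooses a displacement $u\in\{-1,0,k\}$, with $u=-1$ excluded when $n=1$. Player 2 chooses to \emph{pass} or to \emph{block}. The next state is
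\[
\begin{array}{lll}
x_{n+u}&\text{with probability }q^{1+u},&\text{if player 2 passes},\\[2pt]
x_n&\text{with probability }q,&\text{if player 2 blocks and }u\ne0,\\[2pt]
y_{n,0}&\text{with probability }q^{1+n^2},&\text{if player 2 blocks and }u=0,
\end{array}
\]
and it is $0$ with the remaining probability. In \eqref{alpha} we use
\begin{gather*}
\W(0)=1,\qquad\W(x_n)=\frac{e^{\gamma n}}{e^{-\gamma}-q},\qquad\W(y_{n,s})=e^{\gamma(N_n-s)},\\
H(x_n)=2e^Mh_ng_n,\qquad H(y_{n,s})=g_n,
\end{gather*}
where $g_n=N_ne^{Mn^2}$ and $h_n=2\Theta+(n+k)\Theta(\Theta e^M)^{n+k}$.
\end{example}

Player 2 needs to pass in order to let the chain reach high rungs, and to block in order to profit from their corridors. A stationary strategy gives one of these actions probability at most $\frac12$ at each rung, and player 1 can make him pay this factor at every step spent there.

\begin{proposition}\label{P1}
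The game in Example \ref{E1} belongs to $\mathscr G(M,\gamma)$. At every initial state:
\begin{enumerate}
\item[(i)] $\LS\le\Vl\le b$;
\item[(ii)] $\mathscr L\geq a$, and player 2 guarantees $a$ by passing at the times in $[r!,(r+1)!)$, $r=2,4,6,\dots$, and blocking at all other times;
\item[(iii)] $\Vu\geq a$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\K=\{0\}$. In a corridor, and at a rung when $u=-1$ and player 2 passes, one step multiplies $\W$ by exactly $e^{-\gamma}$. For the other action pairs at $x_n$, use $qe^\gamma<1$, \eqref{par} and $\W(x_n)\geq e^\gamma$. They show that the left side of \eqref{drift} is at most $q\W(x_n)+1\le e^{-\gamma}\W(x_n)$. The action sets are finite, so the game is in $\mathscr G(M,\gamma)$.

\emph{Proof of} (i). Let $\sigma\in\Pi^2_{SM}$ block at $x_n$ with probability $p_n$. Put $B=\{n:p_n>\frac12\}$ and $n_0=\inf B\le\infty$. Let $\pi$ be the stationary strategy that plays at $x_n$
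\[
u=k\ \text{ if }n<n_0,\qquad u=0\ \text{ if }n\in B,\qquad u=-1\ \text{ otherwise}.
\]
The step from $x_n$ to itself has weight $e^{a-b}(1-p_n)$ if $n\in B$, and $e^{a-b}p_n$ otherwise. Both are at most $e^{a-b}/2$. Summing over the length of a stay at a rung therefore gives a factor at most $\Theta$. An upward step has weight at most $2q^k\le1/(2\Theta)$, and a downward step has weight at most $e^M$.

Start at $x_n$. Before time $\tau$, the distinct rungs are visited in a fixed order, and a rung that has been left is not visited again. If $B=\emptyset$, the route goes up forever. If $n<n_0<\infty$, it goes up to an index in $[n_0,n_0+k)$ and then down until it meets $B$. If $n\geq n_0$, it goes down until it meets $B$. In each case there are fewer than $n+k$ downward steps. The initial rung and the upward part contribute at most $\Theta(1+\frac12+\frac14+\cdots)$, and each later rung contributes at most $\Theta(\Theta e^M)^{n+k}$. Therefore
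\begin{equation}\label{ladder}
E_{x_n}^{\pi,\sigma}\Big[\sum_{t<\tau}Y_t^b\,I_{\{X_t\text{ is a rung}\}}\Big]\le h_n .
\end{equation}

On corridor $l$ we have $R,G\le g_l$. By \eqref{par}, we also have $R(y_{l,0})=e^{Ml^2-bN_l}\le q^{-l^2}$. So the path from $x_l$ to $0$ through the corridor has weight at most $e^M$, as does the direct step to $0$. With \eqref{ladder} this gives $R(x_n)\le2e^Mh_n\le H(x_n)$.

If $B=\emptyset$, no corridor is entered from a rung, and $G(x_n)\le h_n$. Otherwise the only corridor that can be entered before $\tau$ has index at most $\max\{n,n_0+k\}$. Hence
\[
G(x_n)\le h_n(1+e^Mg_ng_{n_0+k})\le g_{n_0+k}H(x_n).
\]
Lemma \ref{renewal} gives $\J^{\pi,\sigma}\le b$, which proves (i).

For the remaining parts, fix an initial state and $\lambda\in(0,a)$. Write
\[
\eta=a-\lambda,\qquad Y_t=Y_t^\lambda,\qquad D=\sup_nq^{-n}e^{-\eta n^2}<\infty .
\]
We use two identities:
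\begin{align}
e^{M-\lambda}q^{1+u}\,q^{-(n+u)}&=e^\eta q^{-n},\label{pass}\\
e^{M-\lambda}q^{1+n^2}\,e^{(M-\lambda)n^2}&=e^{\eta(1+n^2)}.\label{block}
\end{align}
The first describes a step at which player 2 passes. The second describes the path of $1+n^2$ steps from $x_n$ to $y_{n,n^2}$ when he blocks and $u=0$.

\emph{Proof of} (ii). Let $\sigma$ be the stated strategy, and suppose that $\Sigma:=\Sigma_\lambda^{\pi,\sigma}<\infty$ for some $\pi\in\Pi^1_{ad}$. For a large even $r$, put $t_1=r!$, $t_2=(r+1)!$ and $t_3=(r+2)!$. For $t\geq t_1$, let $A_t$ be the event that $X_{t_1}=x_1$ and that $X_{t_1},\dots,X_t$ are all rungs. Set
\[
w_t(n)=E[Y_t;A_t,\ X_t=x_n],\qquad \zeta_t(n)=E[Y_t;A_t,\ X_t=x_n,\ u_t=0].
\]

During $[t_1,t_2)$ player 2 passes. By \eqref{pass}, each step multiplies $\sum_nq^{-n}w_t(n)$ by $e^\eta$, whatever player 1 does. Together with \eqref{restart} this gives
\begin{equation}\label{grow}
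\sum_nq^{-n}w_{t_2}(n)\geq e^{\eta(t_2-t_1)-(\kappa+\lambda)t_1}\longrightarrow\infty\qquad(r\to\infty).
\end{equation}
Also $w_{t_2}(n)=0$ for $n>kt_2$.

During $[t_2,t_3)$ player 2 blocks, so $w_{t+1}(n)=e^\eta(w_t(n)-\zeta_t(n))$. Hence
\[
w_{t_2}(n)\le\sum_{t=t_2}^{t_3-1}\zeta_t(n)+e^{-\eta(t_3-t_2)}w_{t_3}(n).
\]
By \eqref{block}, the state $y_{n,n^2}$ at time $t+1+n^2$ contributes at least $e^{\eta n^2}\zeta_t(n)$ to $\Sigma$. Different pairs $(t,n)$ give different pairs of time and state. Thus
\[
\sum_n\sum_{t=t_2}^{t_3-1}e^{\eta n^2}\zeta_t(n)\le\Sigma,\qquad\text{and also}\qquad\sum_nw_{t_3}(n)\le\Sigma .
\]
It follows that
\[
\sum_nq^{-n}w_{t_2}(n)\le\big(D+q^{-kt_2}e^{-\eta(t_3-t_2)}\big)\Sigma .
\]
The right side is bounded as $r\to\infty$, contrary to \eqref{grow}. So $\J^{\pi,\sigma}\geq\lambda$ for every $\pi$, by Lemma \ref{verif}(i). Let $\lambda\uparrow a$.

\emph{Proof of} (iii). Let $\pi\in\Pi^1_{SM}$ play $u=0$ at $x_n$ with probability $r_n$, and put $r_*=\inf_nr_n$. If $r_*=0$, let $\sigma$ always block. Paths that reach $x_n$ and stay there show that $\J^{\pi,\sigma}\geq a+\ln(1-r_n)$ for every $n$. Hence $\J^{\pi,\sigma}\geq a$.

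If $r_*>0$, let $\sigma$ block at every rung with probability $p=1-e^{-\eta}$. Put $w_t(n)=E[Y_t;X_t=x_n]$. By \eqref{pass}, the sum $\sum_nq^{-n}w_t(n)$ is nondecreasing in $t$, and by \eqref{restart} it is eventually positive. Using \eqref{block} as before, we get
\[
\Sigma_\lambda^{\pi,\sigma}\geq pr_*\sum_{t,n}e^{\eta n^2}w_t(n)\geq\frac{pr_*}{D}\sum_{t,n}q^{-n}w_t(n)=\infty .
\]
In both cases player 2 has a stationary reply with $\J^{\pi,\sigma}\geq\lambda$. Let $\lambda\uparrow a$.
\end{proof}

\begin{example}[Unbounded cost]\label{E2}
Let $a,b,\omega$ be as in Theorem \ref{main}(iv). Choose $\ell_n\geq n$ with $\omega(\ell_n)\geq n^5+n+2a$. The states are $0$, $x$, and, for $n\geq1$, a state $z_n$ and a corridor $y_{n,s}$, $0\le s<n^3$. Define
\[
\begin{array}{c|ccc}
 &c&\ell&\W\\ \hline
0,\ x&0&0&1\\[2pt]
z_n&\ell_n+n^5+n+2a&\ell_n&e^{\ell_n+n^5}\\[2pt]
y_{n,s}&n^2I_{\{s=0\}}&n^2&e^{n^2(n^3-s)}
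\end{array}
\]
Each corridor leads deterministically to $0$, as before. At $x$ only player 2 has a choice, and $V(x)=\{0\}\cup\{1/n:n\geq1\}$. Action $1/n$ leads to $z_n$ with probability
\[
e^{2a-c(z_n)}=e^{-n}/\W(z_n),
\]
and to state $0$ otherwise. Action $0$ leads to state $0$. At $z_n$ only player 1 has a choice, and he selects the next state from $\{x,y_{n,0}\}$.

Put $g_n=n^3e^{n^2}$ and $R^*=\sup_ne^{n^2-bn^3}<\infty$. In \eqref{alpha} we use
\[
H(x)=2(1+e^{2a}R^*),\qquad H(y_{n,s})=g_n,\qquad H(z_n)=1+e^{c(z_n)}(H(x)+g_n).
\]
\end{example}

\begin{proposition}\label{P2}
The game in Example \ref{E2} has the properties stated in Theorem \ref{main}(iv).
\end{proposition}
\begin{proof}
From the table, $\ell$ is norm-like, $c\le\ell+\omega(\ell)$, and \eqref{drift} holds with $\K=\{0,x\}$. The only nonisolated action is $0\in V(x)$. The transition probabilities and the left side of \eqref{drift} are continuous there, because $\W(z_n)P(z_n|x,1/n)=e^{-n}\to0$. So Assumptions \ref{A1} and \ref{A2} hold.

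Let $\sigma\in\Pi^2_{SM}$ play $1/n$ with probability $p_n$. Choose $N\geq1$ with $e^{2a}\sum_{n>N}p_n\le\frac12$. Let $\pi$ move from $z_n$ to $x$ if $n>N$, and to $y_{n,0}$ if $n\le N$. The two steps from $x$ through $z_n$ have weight at most $p_ne^{2a}$. So the loops from $x$ back to $x$ that avoid $0$ have total weight at most $\frac12$. On corridor $n$ we have $R,G\le g_n$ and $R(y_{n,0})\le R^*$. Consequently
\[
R(x)\le2(1+e^{2a}R^*),\qquad 1\le G(x)\le2(2+e^{2a}g_N).
\]
Conditioning on the first step gives $R(z_n)\le H(z_n)$ and $G(z_n)\le G(x)H(z_n)$. By Lemma \ref{renewal}, $\LS\le b$.

Now let $\sigma$ play $1/(t+1)$ whenever $X_t=x$. Fix an initial state and $\lambda\in(0,a)$, and suppose that $\Sigma:=\Sigma_\lambda^{\pi,\sigma}<\infty$ for some $\pi\in\Pi^1_{ad}$. Put $w_t=E[Y_t^\lambda;X_t=x]$ and $n=t+1$. Then
\[
E[Y_{t+2}^\lambda;X_t=x,\ X_{t+1}=z_n]=e^{2(a-\lambda)}w_t .
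\]
On this event, either $X_{t+2}=x$, or $X_{t+2}=y_{n,0}$ and $Y^\lambda_{t+3}=e^{n^2-\lambda}Y^\lambda_{t+2}$. Therefore
\[
e^{2(a-\lambda)}w_t\le w_{t+2}+e^{\lambda-(t+1)^2}\Sigma .
\]
By \eqref{restart}, $w_t\geq e^{-(\kappa+\lambda)t}$ for large $t$, so the last term is $o(w_t)$. Hence $w_{t+2}\geq w_t>0$ for all large $t$, which contradicts $\sum_tw_t\le\Sigma$. By Lemma \ref{verif}(i), $\mathscr L\geq\lambda$. Let $\lambda\uparrow a$.
\end{proof}

\section{Conclusion}

For bounded costs, $M\le\gamma$ is exactly the range in which stationary strategies lose nothing throughout $\mathscr G(M,\gamma)$. Beyond that range the worst-case loss is $\Delta(M,\gamma)$. It never exceeds $\ln2$, because the mixture \eqref{mix} has only two principal components at each state.

When $M=\gamma$, and in Theorem \ref{main}(iii), we obtain a value and $\varepsilon$-optimal stationary strategies for each initial state. We have not shown that an exact saddle point exists in these cases. Example \ref{E1} uses simultaneous moves, and we do not know the best constant for games of perfect information. The corresponding question with $\liminf$ in \eqref{crit} is also left open.

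\begin{thebibliography}{99}

\bibitem{BG} A. BASU AND M. K. GHOSH, \textit{Zero-sum risk-sensitive stochastic games on a countable state space}, Stochastic Process. Appl., 124 (2014), pp. 961--983.

\bibitem{BR} N. B\"AUERLE AND U. RIEDER, \textit{Zero-sum risk-sensitive stochastic games}, Stochastic Process. Appl., 127 (2017), pp. 622--642.

\bibitem{BB} A. BISWAS AND V. S. BORKAR, \textit{Ergodic risk-sensitive control -- a survey}, arXiv:2301.00224.

\bibitem{BP} A. BISWAS AND S. PRADHAN, \textit{Ergodic risk-sensitive control of Markov processes on countable state space revisited}, arXiv:2104.04825.

\bibitem{Bose} S. BOSE, R. IBSEN-JENSEN, D. PURSER, P. TOTZKE AND P. VANDENHOVE, \textit{The power of counting steps in quantitative games}, arXiv:2406.17482.

\bibitem{C} R. CAVAZOS-CADENA, \textit{Characterization of the optimal risk-sensitive average cost in denumerable Markov decision chains}, Math. Oper. Res., 43 (2018), pp. 1025--1050.

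\bibitem{CH} R. CAVAZOS-CADENA AND D. HERN\'ANDEZ-HERN\'ANDEZ, \textit{The vanishing discount approach in a class of zero-sum finite games with risk-sensitive average criterion}, SIAM J. Control Optim., 57 (2019), pp. 219--240.

\bibitem{CGGZ} F. CHEN, X. P. GUO, X. GUO AND J. ZHANG, \textit{Algorithms for zero-sum stochastic games with the risk-sensitive average criterion}, arXiv:2505.04546.

\bibitem{Fan} K. FAN, \textit{Minimax theorems}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42--47.

\bibitem{GGPP} M. K. GHOSH, S. GOLUI, C. PAL AND S. PRADHAN, \textit{Discrete-time zero-sum games for Markov chains with risk-sensitive average cost criterion}, Stochastic Process. Appl., 158 (2023), pp. 40--74. Hypotheses and numbering refer to arXiv:2201.03790, January 2022.

\bibitem{KMST} S. KIEFER, R. MAYR, M. SHIRMOHAMMADI AND P. TOTZKE, \textit{Strategy complexity of reachability in countable stochastic 2-player games}, arXiv:2203.12024.

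\bibitem{NR} A. S. NOWAK AND T. E. S. RAGHAVAN, \textit{Positive stochastic games and a theorem of Ornstein}, in Stochastic Games and Related Topics, Kluwer, Dordrecht, (1991), pp. 127--134.

\bibitem{O} D. ORNSTEIN, \textit{On the existence of stationary optimal strategies}, Proc. Amer. Math. Soc., 20 (1969), pp. 563--569.

\end{thebibliography}
\end{document}
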